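# State-Blind Policy Search: Minimax Rates for Average-Reward Reinforcement Learning in Lipschitz MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward reinforcement learning in uniformly ergodic Lipschitz MDPs when the agent chooses policies and observes rewards, but never observes a state or an action. The existing guarantee for this feedback has the dimension of a policy class in its exponent, and is vacuous for the class of all policies. We show that no policy class is needed, and we determine the optimal exponents. Let $d_S$ and $d_A$ be the dimensions of the state and action spaces. Then $\tilde\Theta(\varepsilon^{-(2d_S+d_A+2)})$ steps of one trajectory are necessary and sufficient to find an $\varepsilon$-optimal policy. This requires no coverage assumption, and the exponent does not depend on the mixing time. Under density bounds, the minimax regret is $\tilde\Theta(T^{1-1/d_{\rm eff}})$ with $d_{\rm eff}=d_S+d_z+2$, where $d_z$ is the state-action zooming dimension. The algorithm that attains it uses only noisy evaluations of stationary policies and does not know $d_z$. Its exponent improves on the value $2d_S+d_z+3$ known for a model-based algorithm that observes every state.

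## 1 Introduction

In reinforcement learning (RL), an agent learns to control an unknown Markov decision process (MDP). Many methods, such as evolution strategies (Salimans et al. 2017), treat the system as a black box. They deploy a policy, record its reward, and choose the next policy. The deployed policy reads the state, but the learning rule does not. We call such an agent *state-blind*.

Kar and Singh (2024) gave a regret bound for a state-blind agent in average-reward Lipschitz MDPs. Their algorithm PZRL-MF runs the zooming algorithm of Kleinberg, Slivkins and Upfal (2008) on a policy class $\Phi$. Its regret against $\Phi$ is $\tilde O(T^{1-1/d_{\rm eff}})$, with *effective dimension* $d_{\rm eff}=d_z^\Phi+2$. Here $d_z^\Phi$ measures the size of the near-optimal part of $\Phi$. This is useful when a small class is known to contain a good policy. For the class of all policies, $d_z^\Phi$ is infinite in every MDP (Remark 2.4). To compete with the optimal policy, Kar and Singh (2025) turned to a model-based algorithm, ZoRL, that observes the states.

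In this work we show that a state-blind agent need not pay for the size of the policy space, and we determine what it must pay.

| Algorithm | Sees states | Competes with | $d_{\rm eff}$ |
|---|---|---|---|
| PZRL-MF (Kar and Singh 2024) | no | $\Phi$ | $d_z^\Phi+2$ |
| PZRL-MB (Kar and Singh 2024) | yes | $\Phi$ | $2d_S+d_z^\Phi+3$ |
| ZoRL (Kar and Singh 2025) | yes | all policies | $2d_S+d_z+3$ |
| Theorem 4.2, no density bounds | no | all policies | $2d_S+d_A+3$ |
| Theorem 4.3, with density bounds | no | all policies | $d_S+d_z+2$ |
| Theorem 4.4, lower bound | no | all policies | $d_S+d_z+2$ |

**The one-step case.** Suppose that the states are independent and uniform. Accuracy $\varepsilon$ calls for $m=\varepsilon^{-d_S}$ state cells and $K=\varepsilon^{-d_A}$ actions. An error of size $\varepsilon$ in one cell changes the mean reward by $\varepsilon/m$, so each action needs about $m^2/\varepsilon^2$ trials. All cells can be tested at once, which gives $Km^2/\varepsilon^2=\varepsilon^{-(2d_S+d_A+2)}$ trials. Our first theorem says that unknown controlled dynamics do not raise this exponent.

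### 1.1 Challenges

A valuable region may be reachable only through a sequence of precise actions. A blind agent cannot count visits, so it cannot steer towards unvisited states. The relevant horizon is $\log(1/\varepsilon)$ mixing times. The usual analysis of random exploration loses a factor $K$ per step, which is superpolynomial over this horizon. Even a constant loss per step would put the mixing time in the exponent.

A second difficulty is that rewards reveal only the product of a visit probability and a difference of action values. The agent therefore cannot tell which of its experiments is reliable at a given state, or at which resolution.

### 1.2 Contributions

1. We determine the sample complexity of state-blind RL, up to logarithms, under Lipschitz continuity and uniform ergodicity alone (Theorems 4.2 and 4.4). The transitions may be singular, and different policies may visit different regions.

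2. Under density bounds we determine the minimax regret, up to logarithms, for every zooming dimension (Theorems 4.3 and 4.4). Like PZRL-MF, our algorithm treats stationary deterministic policies as the arms of a bandit.

3. Both algorithms run in time polynomial in $T$ and need no covering oracle.

### 1.3 Past Works

*Lipschitz bandits and MDPs:* With observed states, effective dimension $d_z+2$ is known for contextual bandits (Slivkins 2014) and episodic MDPs (Cao and Krishnamurthy 2020), each with its own version of $d_z$. Our regret exponent is larger by exactly $d_S$. Average-reward bounds for continuous states go back to Ortner and Ryabko (2012).

*Learning from rewards alone:* The closest work is by Zhuo, Gupta and Nagarajan (2026), who study this feedback in tabular episodic MDPs. With $k$ states, $A$ actions and horizon $H$, they obtain regret about $(Ak)^H\sqrt T$ and prove a lower bound of about $A^{H/2}\sqrt T$. Our first algorithm shares their outline of backward induction after random exploration, which descends from Bagnell et al. (2003). Analyses of zeroth-order policy search mostly concern stationary points (Vemula, Sun and Bagnell 2019) or linear-quadratic systems (Malik et al. 2018). Liu and Brunskill (2018) give conditions under which random exploration suffices in finite MDPs.

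*Techniques we borrow:* Perturbing all cells at once follows Spall (1992). Splitting a budget between many short tests and few long ones is as in Hyperband (Li et al. 2018). Lemma A.3 is a continuous-state version of a result of Zurek and Chen (2026). We use the average-reward form of the performance difference identity (see Kakade and Langford 2002). The lower bound combines Lipschitz bumps (Slivkins 2014) with the argument for parallel bandits under summed feedback (Audibert, Bubeck and Lugosi 2014).

## 2 Problem Setup

**Notation.** Let $\mathcal S=[0,1]^{d_S}$ and $\mathcal A=[0,1]^{d_A}$, where $d_S,d_A\ge1$. Distances are in the sup norm. Put
$$d=d_S+d_A,\qquad D=2d_S+d_A+2 .$$
Lebesgue measure on $\mathcal S$ is $\lambda$. We write $\mu f=\int f\,d\mu$ and $\operatorname{sp}f=\sup f-\inf f$. The total variation norm is total mass, so $|\mu f-\nu f|\le\frac12\|\mu-\nu\|_{TV}\operatorname{sp}f$ for probability measures.

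A *cell of level $\ell$* is a dyadic cube of side $2^{-\ell}$, with boundaries assigned so that the cells form nested partitions. An action cell is represented by its lowest corner. The level-$\ell$ corners form a grid $\mathcal A_\ell\subset\mathcal A_{\ell+1}$ of size $K_\ell=2^{\ell d_A}$.

The MDP has transition kernel $p$ and reward function $r:\mathcal S\times\mathcal A\to[0,1]$. A *policy* is a Borel map $\phi:\mathcal S\to\mathcal A$, and an action is identified with a constant policy. We write
$$Pf(s,a)=\int f(s')\,p(s,a,ds'),\qquad P_\phi f(s)=Pf(s,\phi(s)),$$
and $F_\phi(s)=F(s,\phi(s))$ for a function $F$ on $\mathcal S\times\mathcal A$.

**Assumption 2.1 (Lipschitz continuity).** For some $L\ge1$, the function $r$ is $L$-Lipschitz, and $p$ is $L$-Lipschitz in total variation.

**Assumption 2.2 (Ergodicity).** There are $C<\infty$ and $\alpha\in(0,1)$ such that every policy $\phi$ has a stationary law $\mu_\phi$ with $\|P_\phi^t(s,\cdot)-\mu_\phi\|_{TV}\le C\alpha^t$ for all $s,t$.

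These are the two basic assumptions of Kar and Singh (2024), taken for the class of all policies. Fix a positive integer $\tau$ with $C\alpha^\tau\le1/4$. Then
$$\|P_\phi^tf-\mu_\phi f\|_\infty\le\operatorname{sp}(P_\phi^tf)\le4^{-\lfloor t/\tau\rfloor}\operatorname{sp}f,\qquad\sum_{t\ge0}4^{-\lfloor t/\tau\rfloor}\le2\tau. \tag{1}$$

The average reward of $\phi$ is $J(\phi)=\mu_\phi r_\phi$. Its maximum is $J^\star$, and $\Delta(\phi)=J^\star-J(\phi)$. By Lemma A.1 there is a continuous $h^\star$ with $\operatorname{sp}h^\star\le2\tau$ such that
$$\operatorname{gap}(s,a):=J^\star+h^\star(s)-r(s,a)-Ph^\star(s,a)$$
is nonnegative and vanishes along some policy $\phi^\star$. Integrating gives $\Delta(\phi)=\mu_\phi(\operatorname{gap}_\phi)$.

**State-blind agents.** At time $t$ the agent picks a policy $\phi_t$ using only $R_0,\dots,R_{t-1}$ and its own randomness. The action $a_t=\phi_t(s_t)$ is applied. The agent observes only $R_t\in[0,1]$, whose conditional mean is $r(s_t,a_t)$. Given everything so far, $s_{t+1}$ has law $p(s_t,a_t,\cdot)$. There are no resets.

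The regret is $\mathcal R(T)=TJ^\star-\sum_{t<T}r(s_t,a_t)$. Telescoping gives
$$\mathbb E\mathcal R(T)=\sum_{t<T}\mathbb E\operatorname{gap}(s_t,a_t)+\mathbb E[h^\star(s_T)-h^\star(s_0)]. \tag{2}$$

Only our second algorithm needs the next assumption.

**Assumption 2.3 (Density bounds).** For some $\kappa\ge1$, we have $p(s,a,\cdot)\le\kappa\lambda$ for all $(s,a)$, and $\mu_\phi\ge\lambda/\kappa$ for all $\phi$.

It follows from the two density conditions used for PZRL-MB, again taken for all policies. It also implies $\mu_\phi\le\kappa\lambda$.

**Zooming dimension.** Following Kar and Singh (2025), we say that the MDP has zooming dimension at most $d_z$, with constant $c_z$, if for every $\beta\in(0,1]$ the set $\{\operatorname{gap}\le\beta\}$ is covered by $c_z\beta^{-d_z}$ sets of diameter $\beta$. Necessarily $d_z\ge d_S$, and $d_z=d$ is always admissible.

**Remark 2.4.** Let $L_J$ be a Lipschitz constant of $J$ in the sup metric on policies. The definition of $d_z^\Phi$ covers the $\beta$-optimal policies by sets of diameter less than $\beta/(2L_J)$. For small $\beta$, move $\phi^\star$ by $\beta/L_J$ on any one of infinitely many disjoint sets of states. This gives infinitely many $\beta$-optimal policies at mutual distance $\beta/L_J$. Hence $d_z^\Phi=\infty$ when $\Phi$ contains all policies.

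Throughout, $O(\cdot)$ hides constants that depend on $d_S,d_A,L,\tau$ and, where they are assumed, on $\kappa,c_z$. The notation $\tilde O(\cdot)$ also hides logarithmic factors. We take $T$ larger than a constant.

## 3 Algorithm

We give two algorithms. BlindVI finds a near-optimal policy and needs to know only $\tau$. BlindZoom minimizes regret and needs to know $L,\tau,\kappa$.

### 3.1 BlindVI

Let $N=2^n$ and $H=1400\tau^2n+1$, where $n$ is the largest integer with
$$H(n+1)^2N(\tau n+3n+H)\le T.$$
The algorithm builds policies $\phi^1,\dots,\phi^H$ in turn.

**Rollouts.** The *$k$-th rollout* goes through $\phi^k,\phi^{k-1},\dots,\phi^1$. Each is played for one step or skipped, according to a fair coin. The expected total reward, as a function of the starting state, is given by
$$V_0=0,\qquad V_k=\tfrac12V_{k-1}+\tfrac12\big(r_{\phi^k}+P_{\phi^k}V_{k-1}\big). \tag{3}$$

**Random words.** A *word* is a finite sequence of actions. The random word $W$ has length $j\ge0$ with probability $2^{-j-1}$, and its letters are independent and uniform on $\mathcal A$. Let $\nu$ be the stationary law of the constant action $0$. For $w=(a_1,\dots,a_j)$ put $\nu_w=\nu P_{a_1}\cdots P_{a_j}$.

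**Probes.** A *probe* at stage $k$, with level $\ell$ and word $w$, consists of the following steps.

1. Play action $0$ for $\tau n$ steps, and then play the letters of $w$.
2. Draw a policy $\psi$ by giving each level-$\ell$ state cell an independent uniform action from $\mathcal A_\ell$.
3. Play $\psi$ for one step, and then run rollout $k-1$. Let $Y\in[0,H]$ be the total reward observed in this third step.

> **Algorithm 1 (BlindVI).** For $k=1,\dots,H$, set $\phi^k\equiv0$. Then for $\ell=0,\dots,\bar\ell:=\lfloor n/D\rfloor$, and within each level for $i=0,\dots,n$, perform the following *test* $2^i$ times.
>
> 1. Draw a fresh word $w\sim W$ and make $m=N2^{-i}$ probes with it. Call the results $(\psi_u,Y_u)$.
> 2. For each level-$\ell$ state cell $\zeta$ and each $a\in\mathcal A_\ell$, compute
> $$\hat G(\zeta,a)=\min\Big\{H,\ \frac{K_\ell}{m}\sum_{u=1}^mY_u\mathbf 1\{\psi_u(\zeta)=a\}\Big\}.$$
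> 3. Put $\sigma_{\ell,i}=3H\sqrt{3nK_\ell/m}$. On each $\zeta$, replace the action of $\phi^k$ by a maximizer of $\hat G(\zeta,\cdot)$ if this raises $\hat G$ by more than $6\sigma_{\ell,i}$.
>
> Output $\hat\phi=\phi^H$. If a word longer than $3n$ is ever drawn, stop and output any policy.

By the choice of $n$, the algorithm uses at most $T$ steps, and $N=\Omega(T/\log^4T)$.

### 3.2 BlindZoom

Now let $n=\lceil\log_2T\rceil$ and $\sigma_\ell=2^{-\ell(d_S+1)}$. Define the constants
$$\Lambda=2L\tau,\quad\gamma=10\tau\kappa^2\Lambda,\quad c_g=6\kappa\gamma,\quad c_\Delta=8\kappa^3c_g,\quad\theta=\frac1{\kappa c_\Delta+c_g}.$$

**Queries.** To *query* a policy $\psi$, play it for $\tau n+1$ steps and record the last reward $Y$. By (1), the conditional mean of $Y$ is within $4^{-n}$ of $J(\psi)$. The algorithm uses no other information.

**Live actions.** Each active state cell $\zeta$ carries a set $\mathcal L(\zeta)$ of *live* action cells of the same level.

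> **Algorithm 2 (BlindZoom).** Start with $\phi\equiv0$. In epoch $j=1,2,\dots$, perform the following *round* $\lceil2\kappa^2\rceil$ times. Stop at time $T$.
>
> Begin with the single active cell $\mathcal S$ and $\mathcal L(\mathcal S)=\{\mathcal A\}$. For $\ell=0,\dots,j-1$:
>
> 1. Let $M_\ell=\sum_{\zeta\text{ active}}|\mathcal L(\zeta)|$ and $K=4^{j-\ell}2^{-\ell d_S}M_\ell$. *Freeze* each active cell with $|\mathcal L(\zeta)|>K$. A frozen cell is no longer active.
> 2. Put $q=\theta/K$ and query $m=\lceil27n/(q\sigma_\ell^2)\rceil$ independent random policies $\psi_u$. Independently on each active cell, $\psi_u$ *selects* at most one live action, each with probability $q$. Wherever nothing is selected, $\psi_u$ agrees with $\phi$.
> 3. Let $\hat G(\zeta,a)=(mq)^{-1}\sum_uY_u\mathbf 1\{\psi_u\text{ selects }a\text{ on }\zeta\}$. Remove $a$ from $\mathcal L(\zeta)$ if $\hat G(\zeta,a)<\max_b\hat G(\zeta,b)-\gamma\sigma_\ell$.
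> 4. Replace each active cell by its children. Their live sets consist of all children of its remaining live cells.
>
> End the round by redefining $\phi$, on each frozen or active cell, to be any of that cell's live actions.

By Markov's inequality, the cells frozen at level $\ell$ have total volume at most $4^{\ell-j}$. Less than a third of $\mathcal S$ is therefore frozen in a round, and $K\ge1$ always.

## 4 Regret Analysis

We first state the inequality that replaces a coverage assumption. For a Borel set $E\subseteq\mathcal S$ define
$$\Psi(E)=\big(\mathbb E[\nu_W(E)^2]\big)^{1/2}.$$
The second moment is the relevant one because a blind agent's signal from $E$ is proportional to $\nu_W(E)$.

**Proposition 4.1.** Under Assumptions 2.1 and 2.2 there is $c_0>0$, depending only on $d,L,\tau$, such that for every policy $\phi$ and every Borel set $E$,
$$\Psi(E)^2\ge c_0\,\mu_\phi(E)^{d+3}.$$

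The next three theorems are our main results.

**Theorem 4.2.** Under Assumptions 2.1 and 2.2, BlindVI returns within $T$ steps a policy $\hat\phi$ with
$$\mathbb E\Delta(\hat\phi)=\tilde O\big(T^{-1/(2d_S+d_A+2)}\big).$$
Running it for $T^{D/(D+1)}$ steps and then playing $\hat\phi$ gives $\mathbb E\mathcal R(T)=\tilde O(T^{1-1/(2d_S+d_A+3)})$.

**Theorem 4.3.** Let Assumptions 2.1–2.3 hold, and let the zooming dimension be at most $d_z$. Then BlindZoom satisfies
$$\mathbb E\mathcal R(T)=\tilde O\big(T^{1-1/(d_S+d_z+2)}\big).$$

**Theorem 4.4.** For every $d_z\in[d_S,d]$ there are constants $c,c_z>0$ with the following property. Consider the MDPs that satisfy Assumptions 2.1–2.3 with $L=1$, $C=2$, $\alpha=1/2$, $\kappa=2$, and have zooming dimension at most $d_z$ with constant $c_z$. For all large $T$, every state-blind agent, and every policy $\hat\phi$ that it outputs at time $T$, the suprema over these MDPs satisfy
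$$\sup\mathbb E\Delta(\hat\phi)\ge c\,T^{-1/(d_S+d_z+2)},\qquad\sup\mathbb E\mathcal R(T)\ge c\,T^{1-1/(d_S+d_z+2)}.$$
This holds even if $r$ is known, $R_t=r(s_t,a_t)$, and $s_0\sim\lambda$.

The complete proofs are in the appendices.

*Proof sketch.* For Proposition 4.1, sort the states into levels by their discounted probability of hitting $E$. From each level, $\phi$ jumps to a better level with a probability that decays geometrically in the length of the jump. A random action imitates this jump at a polynomial cost times a constant. Long jumps absorb the constant. Short jumps must land in a level that some state-action pair enters with constant probability. By Lipschitz continuity on a compact space, there are only boundedly many such levels. The constant is therefore paid a bounded number of times, however long the path is.

For Theorem 4.2, every replacement in BlindVI halves the local error, up to discretization. The final action at a state is thus as good as the most informative test there, although the agent cannot identify that test. Proposition 4.1 shows that every policy rarely visits the states where no test is informative.

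For Theorem 4.3, each round is an approximate step of policy iteration. Epoch $j$ makes $\tilde O(2^{j(d_S+d_z+2)})$ queries, each $O(2^{-j})$-suboptimal on average. Theorem 4.4 embeds the one-step case in the transition kernel. ∎

**Corollary 4.5 (Sample complexity).** Under Assumptions 2.1 and 2.2, with constants at least those of Theorem 4.4, the minimax number of steps that a state-blind agent needs for $\mathbb E\Delta(\hat\phi)\le\varepsilon$ is $\tilde\Theta(\varepsilon^{-(2d_S+d_A+2)})$.

This is Theorem 4.2 together with the case $d_z=d$ of Theorem 4.4.

**Remark 4.6 (Constants).** For fixed dimensions, the constant in Theorem 4.3 is polynomial in $L,\tau,\kappa,c_z$. The constant in Theorem 4.2 is exponential in a polynomial of $L\tau$, through $c_0$. We have not optimized it.

**Remark 4.7 (Comparator classes).** The regret against any class $\Phi$ is at most $\mathcal R(T)$, so our upper bounds hold for every $\Phi$. However, our algorithms play policies that may lie outside $\Phi$, and they need bounded spaces and ergodicity of all policies. PZRL-MF has none of these requirements, and its bound is better when $d_z^\Phi$ is small.

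## 5 Conclusion

Rewards alone suffice to learn an optimal policy in an ergodic Lipschitz MDP at a polynomial rate. The sample complexity has exponent $2d_S+d_A+2$. Under density bounds, the regret has effective dimension $d_S+d_z+2$. Both exponents are optimal for state-blind agents.

Two questions remain when there are no density bounds. We have located the effective dimension of cumulative regret only between $2d_S+d_A+2$ and $2d_S+d_A+3$. We also do not know whether evaluations of stationary policies alone can match BlindVI, which changes policy from step to step.

## References

- Audibert, J.-Y.; Bubeck, S.; and Lugosi, G. 2014. Regret in online combinatorial optimization. *Math. Oper. Res.* 39(1).
- Bagnell, J. A.; Kakade, S.; Ng, A.; and Schneider, J. 2003. Policy search by dynamic programming. *NeurIPS*.
- Cao, T.; and Krishnamurthy, A. 2020. Provably adaptive reinforcement learning in metric spaces. *NeurIPS*.
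- Cominetti, R.; Soto, J.; and Vaisman, J. 2014. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* 199.
- Freedman, D. 1975. On tail probabilities for martingales. *Ann. Probab.* 3(1).
- Kakade, S.; and Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.
- Kar, A.; and Singh, R. 2024. Policy zooming: Adaptive discretization-based infinite-horizon average-reward reinforcement learning. arXiv:2405.18793.
- Kar, A.; and Singh, R. 2025. Provably adaptive average reward reinforcement learning for metric spaces. *UAI*.
- Kleinberg, R.; Slivkins, A.; and Upfal, E. 2008. Multi-armed bandits in metric spaces. *STOC*.
- Li, L.; Jamieson, K.; DeSalvo, G.; Rostamizadeh, A.; and Talwalkar, A. 2018. Hyperband: A novel bandit-based approach to hyperparameter optimization. *JMLR* 18.
- Liu, Y.; and Brunskill, E. 2018. When simple exploration is sample efficient. arXiv:1805.09045.
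- Malik, D.; Pananjady, A.; Bhatia, K.; Khamaru, K.; Bartlett, P.; and Wainwright, M. 2018. Derivative-free methods for policy optimization. arXiv:1812.08305.
- Ortner, R.; and Ryabko, D. 2012. Online regret bounds for undiscounted continuous reinforcement learning. *NeurIPS*.
- Salimans, T.; Ho, J.; Chen, X.; Sidor, S.; and Sutskever, I. 2017. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864.
- Slivkins, A. 2014. Contextual bandits with similarity information. *JMLR* 15.
- Spall, J. 1992. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Autom. Control* 37(3).
- Vemula, A.; Sun, W.; and Bagnell, J. A. 2019. Contrasting exploration in parameter and action space. arXiv:1901.11503.
- Zhuo, Z.; Gupta, A.; and Nagarajan, V. 2026. Learning Markov decision processes under fully bandit feedback. arXiv:2602.02260.
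- Zurek, M.; and Chen, Y. 2026. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.

## A Properties of Lipschitz and Ergodic MDPs

This appendix uses only Assumptions 2.1 and 2.2. For a bounded Borel $V$, the function $PV$ is $(L\operatorname{sp}V/2)$-Lipschitz. Hence $\mathcal TV:=\max_a(r+PV)(\cdot,a)$ is continuous, and the maximum is attained by a Borel policy, which we call *greedy* for $V$.

**Lemma A.1 (Optimality equation).** Let $\tilde r$ be a Lipschitz function on $\mathcal S\times\mathcal A$. There is a continuous $\tilde h$ with $\operatorname{sp}\tilde h\le2\tau\operatorname{sp}\tilde r$ and
$$\tilde J+\tilde h=\max_a(\tilde r+P\tilde h)(\cdot,a),\qquad\text{where }\tilde J=\max_\phi\mu_\phi\tilde r_\phi.$$

*Proof.* We use the standard vanishing discount argument. For a discount factor $\beta<1$, the optimal value $V_\beta$ is the value of a greedy policy. So (1) gives $\operatorname{sp}V_\beta\le2\tau\operatorname{sp}\tilde r$. The discounted Bellman equation then shows that the $V_\beta$ are uniformly Lipschitz.

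By Arzelà–Ascoli, along a sequence $\beta\uparrow1$ the functions $V_\beta-V_\beta(0)$ converge uniformly to some $\tilde h$, and $(1-\beta)V_\beta(0)$ converges to some $\tilde J$. The limits satisfy the equation. Integrating it against $\mu_\phi$ gives $\tilde J\ge\mu_\phi\tilde r_\phi$, with equality for a greedy $\phi$. ∎

The next lemma transfers bounds from stationary laws to transient ones.

**Lemma A.2.** Let $f\ge0$ be bounded and Borel, with $\mu_\psi f\le\epsilon$ for every policy $\psi$. For all policies $\phi,\psi_1,\dots,\psi_j$ and all integers $n\ge1$,
$$\mu_\phi P_{\psi_1}\cdots P_{\psi_j}f\le(j+\tau n)\epsilon+2\tau4^{-n}\|f\|_\infty.$$

*Proof.* The case $j=0$ is clear. Otherwise apply Lemma A.1 to $\tilde r=Pf$, for which $\tilde J\le\epsilon$. Put $M=j+\tau n$ and $\psi_i=\phi$ for $j<i\le M$. Let $\pi_0=\mu_\phi$ and $\pi_i=\pi_{i-1}P_{\psi_i}$.

The optimality equation gives $\pi_if\le\epsilon+\pi_{i-1}\tilde h-\pi_i\tilde h$. Summing over $i$ and using $f\ge0$, we get $\pi_jf\le M\epsilon+\mu_\phi\tilde h-\pi_M\tilde h$. By (1), the last difference is at most $4^{-n}\operatorname{sp}\tilde h$. ∎

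**Lemma A.3 (Relaxed value iteration).** Let $U_0=0$ and $U_k=\frac12(U_{k-1}+\mathcal TU_{k-1})$. If $k=1400\tau^2n$, then $\operatorname{sp}(U_k-h^\star)\le2\tau2^{-n}$.

*Proof.* We first show that every bounded Borel $V$ satisfies
$$\operatorname{sp}(V-h^\star)\le8\tau\beta,\qquad\text{where }\beta=\operatorname{sp}(\mathcal TV-V). \tag{4}$$
Let $\phi$ be greedy for $V$. We have $\mu_\phi(\mathcal TV-V)\le J^\star\le\mu_{\phi^\star}(\mathcal TV-V)$, so $\|\mathcal TV-V-J^\star\|_\infty\le\beta$.

Add a constant to $V$ so that $e=V-h^\star$ has $\sup e=-\inf e=b$. Since $P_{\phi^\star}e\le\mathcal TV-\mathcal Th^\star\le P_\phi e$, we obtain
$$P_{\phi^\star}e-\beta\le e\le P_\phi e+\beta.$$
Let $\psi$ equal $\phi$ on $\{e>0\}$ and $\phi^\star$ elsewhere. The positive and negative parts of $e$ then both satisfy $e_\pm\le P_\psi e_\pm+\beta$. Iterating $\tau$ times, using (1), and taking suprema gives
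$$b\le\mu_\psi e_\pm+b/4+\tau\beta.$$
Add these two inequalities and use $\mu_\psi|e|\le b$. This yields $b\le4\tau\beta$, which is (4).

We now use Theorem 1 of Cominetti, Soto and Vaisman (2014). It states that if $\mathcal T$ is a nonexpansive self-map of a convex set of diameter $\rho$ in a normed space, and $x_k=\frac12(x_{k-1}+\mathcal Tx_{k-1})$, then $\|x_k-\mathcal Tx_k\|\le2\rho/\sqrt{\pi k}$.

Apply it to bounded Borel functions modulo constants, with the span norm. There $\mathcal T$ is nonexpansive and fixes $h^\star$. Take the ball about $h^\star$ of radius $\operatorname{sp}(U_j-h^\star)$, and $x_0=U_j$. With (4), this gives
$$\operatorname{sp}(U_{j+k}-h^\star)\le\frac{32\tau}{\sqrt{\pi k}}\operatorname{sp}(U_j-h^\star).$$
The factor is at most $1/2$ when $k=1400\tau^2$. ∎

**Proof of Proposition 4.1.** The set function $\Psi$ is monotone and subadditive, and $\Psi(\mathcal S)=1$. Let $\eta=\mu_\phi(E)$, which we may assume is positive.

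*Step 1: one transition.* Suppose that $p(s,\phi(s),B')\ge q$ for all $s\in B$, where $q\in(0,1]$. We claim that
$$\Psi(B')^2\ge c_1q^{d+2}\,\Psi(B)^2,\qquad c_1=\frac1{8(2L)^d}. \tag{5}$$

Let $M=\lceil L/q\rceil\le2L/q$, and partition $\mathcal S$ into $M^{d_S}$ equal cubes. For each cube $\zeta$ that meets $B$, pick $s_\zeta\in\zeta\cap B$ and a cube $A_\zeta\subseteq\mathcal A$ of side $1/M$ containing $\phi(s_\zeta)$. The function $p(\cdot,\cdot,B')$ is $L/2$-Lipschitz, so it is at least $q/2$ on $\zeta\times A_\zeta$. Hence, for every probability measure $\pi$,
$$\pi P_a(B')\ge\frac q2\sum_\zeta\pi(B\cap\zeta)\mathbf 1\{a\in A_\zeta\}.$$
Square this, drop the cross terms, and average over a uniform $a$. By Cauchy–Schwarz,
$$\mathbb E_a\big[(\pi P_a(B'))^2\big]\ge\frac{q^2}4M^{-d_A}\sum_\zeta\pi(B\cap\zeta)^2\ge\frac{q^2}4M^{-d}\pi(B)^2.$$
The word $W$ is nonempty with probability $1/2$. Given this, it is distributed as a copy of $W$ followed by an independent uniform letter. Taking $\pi=\nu_W$ proves (5).

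*Step 2: levels.* Put $\delta=1/(d+5)$ and $b=2^{\delta/\tau}$. Let $T_E\ge0$ be the hitting time of $E$ under $\phi$, and let $v(s)=\mathbb E_s[b^{-2T_E}]$. Then $v=1$ on $E$, and $P_\phi v=b^2v$ off $E$.

For $t=\tau\lceil\log_4(2/\eta)\rceil$, (1) gives $P_\phi^t(s,E)\ge\eta/2$ for all $s$. Therefore
$$v\ge b^{-2t}\eta/2\ge(\eta/8)^{1+\delta}.$$
Let $I$ be the least integer with $b^I\ge(8/\eta)^{1+\delta}$. The sets $B_i=\{b^{-i}\le v<b^{1-i}\}$, for $0\le i\le I$, partition $\mathcal S$, and $B_0=E$.

For $i\ge1$ and $s\in B_i$,
$$b^{2-i}\le P_\phi v(s)\le b^{1-i}+\sum_{j=1}^ib^{1-i+j}\,p(s,\phi(s),B_{i-j}).$$
Since $\sum_j1/(2j^2)<1$, some $j\in\{1,\dots,i\}$ satisfies
$$p(s,\phi(s),B_{i-j})\ge q_j:=\frac{b-1}{2j^2b^j}.$$
Split $B_i$ according to the least such $j$. If $\Psi(B_i)>0$, subadditivity gives a $j$ whose part has $\Psi$-value at least $\Psi(B_i)/(2j^2)$. That part is nonempty. Applying (5) to it, we obtain
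$$\Psi(B_{i-j})^2\ge\rho_j\Psi(B_i)^2\quad\text{and}\quad\sup_{s,a}p(s,a,B_{i-j})\ge q_j,\qquad\text{where }\rho_j=\frac{c_1q_j^{d+2}}{4j^4}. \tag{6}$$

Some level has $\Psi(B_i)\ge1/(I+1)$. Start there and apply (6) until $B_0$ is reached. The levels visited are distinct, and the jump lengths $j$ sum to at most $I$.

*Step 3: few jumps are short.* Up to a constant factor, $\rho_j$ equals $b^{-j(d+2)}j^{-2d-8}$. So there are $j_0$ and $c_2\in(0,1]$, depending only on $d,L,\tau$, such that
$$\rho_j\ge b^{-j(d+2+\delta)}\ \text{ for }j>j_0,\qquad\rho_j\ge c_2\ \text{ for }j\le j_0.$$

Take a set $X$ of $\lceil L/q_{j_0}\rceil^d$ points such that every point of $\mathcal S\times\mathcal A$ is within $q_{j_0}/L$ of $X$. By (6), a jump of length at most $j_0$ lands in a level $B$ with $\sup p(\cdot,B)\ge q_{j_0}$. Hence $p(x,B)\ge q_{j_0}/2$ for some $x\in X$. The levels are disjoint, so each $x$ accounts for at most $2/q_{j_0}$ of them. The number of such jumps is therefore at most $n_0=2|X|/q_{j_0}$, which does not depend on $E$ or $\eta$.

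Multiplying the inequalities (6) along the path gives
$$\Psi(E)^2\ge c_2^{n_0}\,b^{-I(d+2+\delta)}(I+1)^{-2}.$$
Finally, $b^I\le b(8/\eta)^{1+\delta}$, $I=O(\log(8/\eta))$, and $(1+\delta)(d+2+\delta)<d+3$. The claim follows. ∎

## B Concentration Inequality

**Lemma B.1.** Let $q\in(0,1]$ and $3n/q\le m\le2^n$. Let $X_1,\dots,X_m\in[0,H/q]$ be an adapted sequence. Suppose that each conditional mean is at most $H$ and lies within $H4^{-n}$ of a number $G$. With probability at least $1-2e^{-3n}$,
$$\Big|\frac1m\sum_uX_u-G\Big|\le3H\sqrt{\frac{3n}{qm}}.$$

*Proof.* We use Freedman's (1975) inequality. If martingale differences are bounded by $b$ and their conditional variances sum to at most $v$, then their sum exceeds $\sqrt{2vx}+2bx/3$ in absolute value with probability at most $2e^{-x}$.

Take $b=H/q$, $v=mH^2/q$ and $x=3n$, and put $y=\sqrt{3n/(qm)}\le1$. The average deviates from the average conditional mean by at most $(\sqrt2+2/3)Hy$. The bias is at most $H4^{-n}\le Hy/2$. ∎

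## C Analysis of BlindVI

We prove Theorem 4.2. The algorithm draws $O(n^2N)$ words, and each is longer than $3n$ with probability at most $N^{-3}$. So it stops early with probability $O(1/N)$, and we may analyse the version that never stops early.

At stage $k$ put
$$Q=r+PV_{k-1},\qquad g(s,a)=\max_bQ(s,b)-Q(s,a).$$
The function $Q$ takes values in $[0,H]$ and is $LH$-Lipschitz. Let $\xi_\ell=3LH2^{-\ell}$.

**Step 1: the estimates.** Consider a test with parameters $(\ell,i,w)$. Define
$$G(\zeta,a)=\int_\zeta Q(s,a)\,\nu_w(ds)+\int_{\mathcal S\setminus\zeta}\frac1{K_\ell}\sum_{b\in\mathcal A_\ell}Q(s,b)\,\nu_w(ds).$$
The second term does not depend on $a$.

Condition on the full history before a probe. The policy $\psi$ is drawn independently of the state. So by (1), the conditional mean of $K_\ell Y\mathbf 1\{\psi(\zeta)=a\}$ is at most $H$ and within $H4^{-n}$ of $G(\zeta,a)$. Lemma B.1 with $q=1/K_\ell$ gives
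$$|\hat G(\zeta,a)-G(\zeta,a)|\le\sigma_{\ell,i} \tag{7}$$
with probability at least $1-2e^{-3n}$. If $m<3nK_\ell$, then (7) holds trivially, since both quantities lie in $[0,H]$.

Each test has $2^{\ell d}\le N$ estimates. By a union bound, (7) holds in all tests with probability $1-O(1/N)$. Assume this from now on.

**Step 2: the effect of a test.** Because the grids and partitions are nested, the current $\phi^k$ is constant on level-$\ell$ cells and takes values in $\mathcal A_\ell$. Fix $s\in\zeta$. Let $a$ and $a'$ be the actions on $\zeta$ before and after the test, and write $\sigma=\sigma_{\ell,i}$. We claim that
$$g(s,a')\le\frac{8\sigma}{\nu_w(\zeta)}+\xi_\ell,\qquad g(s,a')\le\max\{g(s,a),3\xi_\ell\}. \tag{8}$$

If $\nu_w(\zeta)=0$, then $G(\zeta,\cdot)$ is constant, no replacement occurs, and there is nothing to prove. Otherwise, for $b\in\mathcal A_\ell$ define
$$\tilde g(b)=\frac{\max_{b'\in\mathcal A_\ell}G(\zeta,b')-G(\zeta,b)}{\nu_w(\zeta)}.$$
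The Lipschitz bound on $Q$ gives $|\tilde g(b)-g(s,b)|\le\xi_\ell$.

If there is no replacement, (7) gives $\tilde g(a)\le8\sigma/\nu_w(\zeta)$, and (8) follows. If there is one, (7) gives
$$\tilde g(a')\le\frac{2\sigma}{\nu_w(\zeta)},\qquad\tilde g(a)>\frac{4\sigma}{\nu_w(\zeta)}.$$
The first of these proves the first claim. Together they give $\tilde g(a')\le\tilde g(a)/2$. Hence $g(s,a')\le\frac12g(s,a)+\frac32\xi_\ell$, which proves the second.

**Step 3: visible cells.** Fix a level $\ell$ and put $u_i=8\cdot2^\ell\sqrt{3nK_\ell2^i/N}$. Then $8\sigma_{\ell,i}/u_i\le\xi_\ell$ and $u_n>1$. Call a level-$\ell$ cell $\zeta$ *visible* if
$$\mathbb P\big(\nu_W(\zeta)\ge u_i\big)\ge3n2^{-i}\quad\text{for some }i\in\{0,\dots,n\}.$$
Let $E_\ell$ be the union of the other level-$\ell$ cells. This set is deterministic and is the same at every stage.

For a visible cell, one of the $2^i$ words drawn for this $i$ has $\nu_w(\zeta)\ge u_i$, except with probability $e^{-3n}$. So with probability $1-O(1/N)$ this happens for every stage, level and visible cell. Assume this too.

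By (8), the error on $\zeta$ is at most $2\xi_\ell$ after that test. Later tests have level at least $\ell$, so they keep it at most $3\xi_\ell$. Thus the final error $g_k(s):=g(s,\phi^k(s))$ of stage $k$ is at most $3\xi_\ell$ outside $E_\ell$. Also $g_k\le H\le3\xi_0$ everywhere. Considering the last level at which $s\notin E_\ell$, we conclude that for every $k$,
$$g_k\le\bar g:=3\xi_{\bar\ell}+\sum_{\ell=1}^{\bar\ell}3\xi_{\ell-1}\mathbf 1_{E_\ell}.$$

If $\zeta$ is not visible, then, since $u_{i+1}^2=2^{i+1}u_0^2$,
$$\Psi(\zeta)^2\le u_0^2+\sum_{i<n}u_{i+1}^2\,\mathbb P\big(\nu_W(\zeta)\ge u_i\big)\le(1+6n^2)u_0^2=O\big(n^32^{\ell(d_A+2)}/N\big).$$
There are $2^{\ell d_S}$ cells, so subadditivity gives $\Psi(E_\ell)^2=O(n^32^{\ell D}/N)$.

Since $d+3\le D$, Proposition 4.1 gives $\mu_\psi(E_\ell)^D\le\Psi(E_\ell)^2/c_0$ for every policy $\psi$. Hence $\mu_\psi(E_\ell)=O(n2^\ell N^{-1/D})$. Using $\xi_\ell=O(n2^{-\ell})$ and $2^{-\bar\ell}\le2N^{-1/D}$, we obtain
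$$\sup_\psi\mu_\psi\bar g=O(n^3N^{-1/D}),\qquad\|\bar g\|_\infty=O(n). \tag{9}$$

**Step 4: error propagation.** By (3), $V_k=\frac12(V_{k-1}+\mathcal TV_{k-1}-g_k)$. Let $U_k$ be as in Lemma A.3, let $\psi_k$ be greedy for $U_{k-1}$, and put $e_k=U_k-V_k$. Monotonicity of $\mathcal T$ and the choice of $\psi_k$ give
$$0\le e_k\le\tfrac12(e_{k-1}+P_{\psi_k}e_{k-1})+\bar g.$$
So $e_{H-1}$ is at most a sum of fewer than $H$ terms. Each term is an average of functions $P_{\psi_{i_1}}\cdots P_{\psi_{i_j}}\bar g$ with $0\le j<H$.

Now write $h^\star=V_{H-1}+(h^\star-U_{H-1})+e_{H-1}$. This gives
$$\operatorname{gap}_{\hat\phi}=(r_{\phi^\star}+P_{\phi^\star}h^\star)-(r_{\hat\phi}+P_{\hat\phi}h^\star)\le\bar g+\operatorname{sp}(h^\star-U_{H-1})+P_{\phi^\star}e_{H-1}.$$
Integrate against $\mu_{\hat\phi}$. The first term is bounded by (9), and the second by Lemma A.3. By Lemma A.2 and (9), the third is $O(n^5N^{-1/D})$.

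Thus $\Delta(\hat\phi)=O(n^5N^{-1/D})$ with probability $1-O(1/N)$. Since $\Delta\le1$ and $N=\Omega(T/\log^4T)$, the first claim of the theorem follows.

If we run BlindVI for $T_0$ steps and then play $\hat\phi$, then by (1) the expected regret is at most $T_0+T\cdot\tilde O(T_0^{-1/D})+2\tau$. Taking $T_0=T^{D/(D+1)}$ proves the second claim. ∎

## D Analysis of BlindZoom

We prove Theorem 4.3. For a policy $\phi$ define
$$h^\phi=\sum_{t\ge0}\big(P_\phi^tr_\phi-J(\phi)\big),\qquad Q^\phi=r+Ph^\phi,\qquad A^\phi(s,a)=Q^\phi(s,a)-Q^\phi(s,\phi(s)).$$
By (1), $\operatorname{sp}h^\phi\le2\tau$. So $Q^\phi$ is $\Lambda$-Lipschitz and $|A^\phi|\le\Lambda$. The function $h^{\phi^\star}$ differs from $h^\star$ by a constant, so $A^{\phi^\star}=-\operatorname{gap}$.

**Lemma D.1.** For all policies $\phi,\psi$,
$$J(\psi)-J(\phi)=\mu_\psi A^\phi_\psi,\qquad\operatorname{sp}(Q^\psi-Q^\phi)\le3\tau\kappa\,\lambda|A^\phi_\psi|. \tag{10}$$

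*Proof.* Put $e=h^\psi-h^\phi$ and $f=A^\phi_\psi$. Subtracting the two Poisson equations gives $e+J(\psi)-J(\phi)=f+P_\psi e$. Integrating against $\mu_\psi$ proves the identity.

Assumption 2.3 gives $\operatorname{sp}(Pf)\le\kappa\lambda|f|$. Iterating the equation for $e$ and using (1),
$$\operatorname{sp}(P_\psi e)\le\sum_{t\ge0}\operatorname{sp}(P_\psi^tP_\psi f)\le2\tau\kappa\,\lambda|f|.$$
Finally, $\operatorname{sp}(Q^\psi-Q^\phi)=\operatorname{sp}(Pe)\le\operatorname{sp}(Pf)+\operatorname{sp}(P_\psi e)$. ∎

Fix a round, and let $\phi$ be the policy with which it starts. Write
$$\Delta=\Delta(\phi),\qquad\bar A(s)=\max_aA^\phi(s,a)\ge0,\qquad g=\bar A-A^\phi\ge0.$$
The identity in (10), applied to $\psi=\phi^\star$ and to a policy that is greedy for $h^\phi$, gives $\Delta/\kappa\le\lambda\bar A\le\kappa\Delta$. Applied to an arbitrary $\phi'$, it then gives
$$\Delta(\phi')=\Delta-\mu_{\phi'}\bar A+\mu_{\phi'}g_{\phi'}\le(1-\kappa^{-2})\Delta+\kappa\,\lambda g_{\phi'}. \tag{11}$$
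The inequality in (10) gives
$$|g-\operatorname{gap}|\le\operatorname{sp}(Q^\phi-Q^{\phi^\star})\le3\tau\kappa\,\lambda(\operatorname{gap}_\phi)\le3\tau\kappa^2\Delta. \tag{12}$$

**The estimates.** At level $\ell$, let $\psi$ be the random policy of step 2, and fix an active cell $\zeta$. Let $\psi^a$ be $\psi$ with its action on $\zeta$ replaced by $a$. Put $G(\zeta,a)=\mathbb EJ(\psi^a)$. Call an estimate *accurate* if $|\hat G(\zeta,a)-G(\zeta,a)|\le\sigma_\ell$.

A level can be completed only if $m\le T$. In that case Lemma B.1, with $H=1$, shows that each estimate is accurate with conditional probability at least $1-2e^{-3n}$. Such a level has at most $M_\ell\le m\le T$ estimates, and at most $T$ levels are started. So all completed estimates are accurate with probability $1-O(1/T)$.

**Lemma D.2.** Suppose that a round of epoch $j$ starts with $\Delta\le c_\Delta2^{-j}$, and that its estimates before level $\ell\le j$ are accurate. Then every cell $\zeta$ that is active on entering level $\ell$ has two properties:

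- (a) for each $s\in\zeta$, some live cell contains a maximizer of $Q^\phi(s,\cdot)$;
- (b) $g(s,a')\le c_g2^{-\ell}$ for every $s\in\zeta$ and every $a'$ in a live cell.

*Proof.* Both hold at level $0$, since $g\le\Lambda$. Assume them at level $\ell<j$, and let $\zeta$ be a cell that is not frozen.

On any other active cell, $\psi$ selects an action with probability at most $qK=\theta$. A selected action satisfies $|A^\phi|\le\bar A+c_g2^{-\ell}$. Where nothing is selected, $A^\phi_\psi=0$. Hence, for a live $a$,
$$\mathbb E\,\lambda|A^\phi_{\psi^a}|\le\Lambda\lambda(\zeta)+\theta(\kappa\Delta+c_g2^{-\ell})\le2\Lambda2^{-\ell}.$$
By (10), $\mathbb E\operatorname{sp}(Q^{\psi^a}-Q^\phi)\le6\tau\kappa\Lambda2^{-\ell}$.

Fix $s\in\zeta$ and live actions $a,b$, and put $y=Q^\phi(s,b)-Q^\phi(s,a)$. The policies $\psi^a$ and $\psi^b$ differ only on $\zeta$, so (10) gives
$$J(\psi^b)-J(\psi^a)=\int_\zeta\big[Q^{\psi^a}(s',b)-Q^{\psi^a}(s',a)\big]\,\mu_{\psi^b}(ds').$$
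The integrand is within $2\Lambda2^{-\ell}+\operatorname{sp}(Q^{\psi^a}-Q^\phi)$ of $y$. Also $\lambda(\zeta)/\kappa\le\mu_{\psi^b}(\zeta)\le\kappa\lambda(\zeta)$, and $\lambda(\zeta)2^{-\ell}=\sigma_\ell$. Put $\bar\mu=\mathbb E\mu_{\psi^b}(\zeta)$. Taking expectations and using accuracy,
$$\big|\hat G(\zeta,b)-\hat G(\zeta,a)-\bar\mu y\big|\le(8\tau\kappa^2\Lambda+2)\sigma_\ell\le0.9\gamma\sigma_\ell. \tag{13}$$

Suppose that the cell of $a$ contains a maximizer of $Q^\phi(s,\cdot)$. Then $y\le\Lambda2^{-\ell}$ for every $b$, so $\bar\mu y\le0.1\gamma\sigma_\ell$. By (13), $a$ is kept. This proves (a) at level $\ell+1$.

Now let $a$ be any action that is kept, and let the cell of $b$ contain a maximizer. By (13), $\bar\mu y\le1.9\gamma\sigma_\ell$, so $y\le1.9\kappa\gamma2^{-\ell}$. For $a'$ in the cell of $a$,
$$g(s,a')\le y+2\Lambda2^{-\ell}\le3\kappa\gamma2^{-\ell}=c_g2^{-(\ell+1)}.$$
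This proves (b). ∎

**Proof of Theorem 4.3.** The first three steps below hold as long as all completed estimates are accurate.

*Every round of epoch $j$ starts with $\Delta\le c_\Delta2^{-j}$.* This is true for the first round. Suppose that it holds for some round, and let $\phi'$ be that round's output. Lemma D.2(b) and the bound on the frozen volume give
$$\lambda g_{\phi'}\le c_g\Big(2^{-j}+\sum_{\ell<j}2^{-\ell}4^{\ell-j}\Big)\le2c_g2^{-j}.$$
Write $x=2^j\Delta/c_\Delta$ and $x'=2^j\Delta(\phi')/c_\Delta$. Then (11) becomes
$$x'-\tfrac14\le(1-\kappa^{-2})\big(x-\tfrac14\big).$$
So $x\le1$ is preserved. After $\lceil2\kappa^2\rceil$ rounds, $x\le\frac14+\frac34e^{-2}<\frac12$, which is the claim for the next epoch.

*Length of an epoch.* By Lemma D.2(b) and (12), the live state-action cells of level $\ell$ lie in $\{\operatorname{gap}\le c2^{-\ell}\}$ for a constant $c$. A set of diameter $c2^{-\ell}$ meets $O(1)$ cells of level $\ell$, so $M_\ell=O(2^{\ell d_z})$. Level $\ell$ therefore makes $m=O(n4^j2^{\ell(d_S+d_z)})$ queries. With $d_{\rm eff}=d_S+d_z+2$, epoch $j$ lasts $O(n^22^{jd_{\rm eff}})$ steps.

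*Cost of a query.* The expected volume on which $\psi$ selects an action is at most $qM_\ell2^{-\ell d_S}=\theta4^{\ell-j}$. On that set, $-A^\phi_\psi\le g_\psi\le c_g2^{-\ell}$. By (10),
$$\mathbb E\Delta(\psi)\le\Delta+\kappa c_g2^{-\ell}4^{\ell-j}=O(2^{-j}).$$

*Summation.* For $t\ge1$, the law of $s_t$ given the past and $\phi_t$ is at most $\kappa\lambda$. Hence
$$\mathbb E\operatorname{gap}(s_t,a_t)\le\kappa\,\mathbb E\lambda(\operatorname{gap}_{\phi_t})\le\kappa^2\,\mathbb E\Delta(\phi_t).$$
The accuracy of earlier estimates is determined before the current query is drawn, so we may condition on it. Inaccurate estimates contribute $O(1)$ to the expected regret. By (2), for every integer $j^\star\ge1$,
$$\mathbb E\mathcal R(T)=O\Big(1+T2^{-j^\star}+n^2\sum_{j\le j^\star}2^{j(d_{\rm eff}-1)}\Big).$$
Taking $j^\star=\lceil\log_2T/d_{\rm eff}\rceil$ completes the proof. ∎

## E Lower Bound

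We prove Theorem 4.4.

**Construction.** Put $z=d_z-d_S$. Choose a compact $Z\subseteq\mathcal A$ such that, for every $\varepsilon\le1/2$:

- $Z$ is covered by $O(\varepsilon^{-z})$ sets of diameter $\varepsilon$;
- $Z$ contains $K\ge\max\{2,c'\varepsilon^{-z}\}$ points $z_1,\dots,z_K$ at mutual distance at least $\varepsilon$, where $c'>0$ is a constant.

For $z=0$ take two opposite corners. For $z>0$ take the product of $d_A$ symmetric Cantor sets with contraction ratio $2^{-d_A/z}$. This is the whole cube when $z=d_A$.

Let $\varepsilon\le1/2$ be a power of two, to be fixed below. Tile the half $\{s^{(1)}\le1/2\}$ of $\mathcal S$ by $m=\varepsilon^{-d_S}/2$ cubes of side $\varepsilon$, with centres $x_1,\dots,x_m$. Define
$$b_{jk}(s,a)=\big(\varepsilon/2-\|(s,a)-(x_j,z_k)\|_\infty\big)_+\quad(1\le k\le K),\qquad b_{j0}=0.$$
For $\omega\in\{0,\dots,K\}^m$ put
$$f_\omega(s,a)=\frac12\Big(\sum_jb_{j\omega_j}(s,a)-\operatorname{dist}(a,Z)\Big).$$
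This function is $1$-Lipschitz, and $|f_\omega|\le1/2$.

The reward is $r(s)=(s^{(1)}-1/2)_+$. Fix a smooth function $\chi$ of $s^{(1)}$, supported in $(1/2,1)$, with $|\chi|\le1$, $\lambda\chi=0$ and $\beta:=\lambda(\chi r)>0$. The transition kernel is
$$p_\omega(s,a,ds')=\big(1+f_\omega(s,a)\chi(s')\big)\,ds'.$$
All densities lie in $[1/2,3/2]$, so Assumptions 2.1–2.3 hold with the stated constants.

**The gap.** Let $F(s)=\max_af_\omega(s,a)$. It vanishes on the support of $\chi$. So $h^\star=r+\beta F$ satisfies $Ph^\star=\lambda h^\star+\beta f_\omega$ and solves the optimality equation. Therefore
$$\operatorname{gap}=\beta(F-f_\omega)\ge\tfrac\beta2\operatorname{dist}(a,Z).$$
The zooming dimension is thus at most $d_S+z=d_z$, with a constant independent of $\varepsilon$ and $\omega$.

For a policy $\phi$ define
$$u_{jk}(\phi)=\frac1v\int b_{jk}(s,\phi(s))\,ds,\qquad v=\int\big(\varepsilon/2-\|s-x_j\|_\infty\big)_+ds=\frac{\varepsilon^{d_S+1}}{2(d_S+1)}.$$
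For fixed $j$, at most one bump $b_{jk}$ is positive at any point. Hence $\sum_ku_{jk}(\phi)\le1$. For $\omega\in\{1,\dots,K\}^m$,
$$\lambda(\operatorname{gap}_\phi)\ge\frac{\beta v}2\sum_j\big(1-u_{j\omega_j}(\phi)\big). \tag{14}$$

**The observations.** Condition on the agent's randomness. We claim that, under every $\omega$, the law of $s_t$ given $R_0,\dots,R_t$ is uniform on $\{s:r(s)=R_t\}$.

This holds at $t=0$, since $s_0\sim\lambda$. Given $R_0,\dots,R_t$, the state $s_{t+1}$ has density $1+\bar f_t\chi$, where $\bar f_t$ is the conditional mean of $f_\omega(s_t,\phi_t(s_t))$. This density is constant on each level set of $r$, which proves the claim at time $t+1$.

Fix $j$ and all coordinates of $\omega$ except $\omega_j$. Let $\mathbb P_k$ be the law of the observations when $\omega_j=k$. By the claim, on any reward history the values of $\bar f_t$ under $\mathbb P_0$ and $\mathbb P_k$ differ by $v\,u_{jk}(\phi_t)\mathbf 1\{R_t=0\}$.

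If $|x|,|y|\le1/2$, the Kullback–Leibler divergence between the densities $1+x\chi$ and $1+y\chi$ is at most $2(x-y)^2\lambda(\chi^2)\le(x-y)^2$. The chain rule and data processing give
$$\frac1K\sum_{k=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\frac{v^2}K\sum_{t<T}\mathbb E_0\sum_ku_{jk}(\phi_t)^2\le\frac{Tv^2}K.$$

Choose $\varepsilon$ to be the largest admissible value with $Tv^2/K\le1/8$. Then
$$\varepsilon=\Omega\big(T^{-1/(2d_S+2+z)}\big)=\Omega\big(T^{-1/(d_S+d_z+2)}\big).$$

Let $\phi$ be any of $\phi_0,\dots,\phi_{T-1},\hat\phi$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_{k=1}^K\mathbb E_ku_{jk}(\phi)\le\frac1K+\frac14\le\frac34.$$
Now draw $\omega$ uniformly from $\{1,\dots,K\}^m$. Then (14) gives
$$\mathbb E\,\lambda(\operatorname{gap}_\phi)\ge\frac{\beta vm}8=\frac{\beta\varepsilon}{32(d_S+1)}.$$

Every stationary law is at least $\lambda/2$, so $\mathbb E\Delta(\hat\phi)=\Omega(\varepsilon)$. The law of $s_t$ given the past and $\phi_t$ is also at least $\lambda/2$. Since $\operatorname{sp}h^\star\le1$, (2) gives $\mathbb E\mathcal R(T)\ge\Omega(T\varepsilon)-1$. Each bound holds on average over $\omega$, and hence for some $\omega$. ∎
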